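\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\sA}{\mathcal{A}}

\begin{document}

\title{A Counting Proof of the Regret Bound for\\ Contextual Bandits with Known Reward Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a contextual bandit whose reward is a known function of the context and of the chosen arm's state, each pull is informative about all contexts. Sakulkar and Krishnamachari proposed the policy DCB($\e$) for this problem. Their main theorem says that only the arms that are optimal for no context contribute logarithmic regret, while the others contribute a constant. We give a short and self-contained proof. After the usual UCB1 estimate, the whole argument consists of bounding one expected count from both sides and summing a geometric series. It needs no high probability analysis of UCB1 and no concentration inequality for the contexts. The proof gives a smaller additive constant, and it covers $\e=0$, a case the original paper left open. For rewards of range at most one we recover the original bounds exactly as stated. For larger ranges we restore a scale factor, and show by example that the statements are false without one.
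\end{abstract}

\section{Introduction}

A network device often has to choose among resources of unknown quality after seeing some side-information about the task at hand. Such decisions are modeled by contextual bandits: in every trial the agent sees a context, pulls one of $K$ arms and collects a reward. Sakulkar and Krishnamachari \cite{sk} studied the case in which the reward is a known function of the context and of a random state of the arm. One observed state then yields a reward sample for every context.

Their policy DCB($\e$) applies the UCB1 rule of \cite{acf} to these shared samples. The main theorem of \cite{sk} bounds its regret after $n$ trials by a constant plus a multiple of $|\overline{\sO}|\ln n$, where $\overline{\sO}$ is the set of arms that are optimal for no context. The logarithmic term is routine. The difficulty lies in showing that every other arm is pulled in the wrong context only a bounded number of times on average. The purpose of this paper is to remove that difficulty.

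\subsection{Motivating Example}

In the channel selection problem of \cite{sk}, a transmitter with $y$ bits to send earns $\min\{y,x\}$ on a channel of current capacity $x$. A slow but reliable channel may be best for small $y$, and a fast but erratic one for large $y$. The slow channel needs about $L\ln t$ samples by trial $t$, for some constant $L$, if it is to be rejected reliably when $y$ is large. Equivalently, its $s$-th sample is due at about trial $e^{s/L}$. These deadlines grow exponentially, whereas small loads keep arriving at a constant rate. We should therefore expect only a few deadlines to be missed. Our proof counts the missed deadlines.

\subsection{Contributions}

We prove the regret bound \cite[Theorem 3]{sk} together with the two explicit bounds behind it \cite[Theorems 1 and 2]{sk}. The only concentration result we use is Hoeffding's inequality, applied once in the standard way. The new step deduces the constant bound for optimal arms from the logarithmic bound \emph{in expectation}. It replaces Lemma 1 and Appendices C and D of \cite{sk}.

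The argument also gives more. Our constant is smaller than the first of the four terms in \cite[Theorem 2]{sk}. It is logarithmic, rather than polynomial, in $K$ and in the inverse context probabilities. It is valid at $\e=0$, which answers the question in \cite[Remark 1]{sk}.

One correction is needed. The bounds printed in \cite{sk} do not depend on the range of the rewards, although the policy does. We prove them as printed when the range is at most one, and with the appropriate scale factor in general.

\subsection{Organization}

Section \ref{sec:related} compares our argument with earlier ones. Sections \ref{sec:prob} and \ref{sec:policy} recall the model and the policy. Section \ref{sec:analysis} contains the regret analysis, and section \ref{sec:conclusion} concludes. The routine UCB1 estimate is written out in appendices \ref{apx:hoeffding} and \ref{apx:ucb}. Appendix \ref{apx:scale}, which the proof does not use, explains the scale factor.

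\section{Related Work} \label{sec:related}

Auer, Cesa-Bianchi and Fischer \cite{acf} proved the finite-time logarithmic bound for UCB1. Our lemma \ref{lem:expl} and theorem \ref{thm:log} are their argument, adapted to contexts as in \cite{sk}, and we claim no novelty for them. The insight that an optimal arm is sampled sufficiently through its own contexts is also in \cite{sk}. The proof there first derives a tail bound on the number of pulls of the best arm under UCB1. It transfers this bound, by an informal comparison, to the trials with a given context. It then combines it with a tail bound on context arrivals in an analysis with three cases.

We know of no later proof of this theorem, but bounded regret has been proved in neighboring models. For structured bandits without contexts, Lattimore and Munos \cite{lm} bound the tail of each suboptimal arm's pull count, apply the pigeonhole principle and sum over trials. For linear bandits with diverse contexts, Wu, Yang and Shen \cite{wys} cut time into frames of doubling length and sort the trials into four classes of errors. Hao, Lattimore and Szepesv\'ari \cite{hls} obtain bounded regret when the optimal actions span the feature space. Papini \textit{et al.} \cite{papini} make that bound explicit through a high probability lower bound on the design matrix. The common route is to show that, with high probability, the optimal arms are pulled linearly often, so that errors become rare after some trial. Our proof omits this step.

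Sharing samples between contexts was later studied under the name of cross-learning \cite{balseiro}, and a multi-agent form of free exploration appears in \cite{wang}. Degenne, Garcelon and Perchet \cite{dgp} give the learner free observations from an outside source. Their regret bound is logarithmic in the inverse rate of these observations, a dependence that our constant shares.

The devices we use are classical. Our count is a truncated form of Wald's identity \cite{wald}. Summing over the pulls of an arm rather than over trials is familiar from the analysis of Thompson sampling by Agrawal and Goyal \cite{ag}. The closest idea is in Jung, Kannan and Lutz \cite{jkl}. Their free-riding policy makes up any shortage of samples once per doubling epoch, so that a weak bound on the probability of a shortage suffices. They assume such a bound for another agent, whereas we derive one from the policy's own expected number of errors.

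\section{Problem Formulation} \label{sec:prob}

There are $K\ge2$ arms and a finite context set $\sY=\{\y_{(1)},\dots,\y_{(M)}\}$. The contexts $\y_1,\y_2,\dots$ are i.i.d., with $p_i=\Pr\{\y_t=\y_{(i)}\}>0$. Arm $j$ has a state $x_{j,t}\in\sX$ in trial $t$. The state vectors $(x_{1,t},\dots,x_{K,t})$ are i.i.d.\ over trials and independent of the contexts. This independence is implicit in \cite{sk}, both in its formula for the mean rewards and in its use of Hoeffding's inequality. Different arms need not be independent.

In trial $t$ the agent sees $\y_t$, pulls an arm $\sA(t)$, observes its state and earns $g(\y_t,x_{\sA(t),t})$. The function $g$ is known and bounded. The mean rewards and the reward ranges are
\[
\theta_{i,j}=\E\big[g(\y_{(i)},x_{j,t})\big],\qquad
G_i=\sup_{x\in\sX}g(\y_{(i)},x)-\inf_{x\in\sX}g(\y_{(i)},x).
\]
Let $h^*(i)$ be an arm that maximizes $\theta_{i,j}$, and define the gaps
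\[
\Delta_j^{(i)}=\theta_{i,h^*(i)}-\theta_{i,j},\qquad
\Delta_o=\min_{i,j:\,j\ne h^*(i)}\Delta_j^{(i)},\qquad
\Delta_{\max}=\max_{i,j}\Delta_j^{(i)}.
\]
We assume $\Delta_o>0$, since the regret bound of \cite{sk} is void otherwise.

A pull of arm $j$ in context $\y_{(i)}$ is \emph{non-optimal} if $j\neq h^*(i)$. Let $T_j^N(n)$ be the number of such pulls in the first $n$ trials. The regret $\mathfrak R(n)$ is the expected reward lost in $n$ trials relative to $h^*$. The states in trial $t$ are independent of $(\y_t,\sA(t))$, so
\begin{equation}\label{eq:regret}
\mathfrak R(n)=\sum_{t=1}^n\sum_{i,j}\Delta_j^{(i)}\Pr\{\y_t=\y_{(i)},\ \sA(t)=j\}
\le\Delta_{\max}\sum_{j=1}^K\E\big[T_j^N(n)\big].
\end{equation}

\section{The Policy for Discrete Contexts} \label{sec:policy}

Let $m_j(t)$ be the number of pulls of arm $j$ \emph{before} trial $t$. Let $\hat\theta_{i,j}(t)$ be the average of $g(\y_{(i)},x)$ over the states $x$ seen in those pulls, whatever their contexts were. Fix $\e\ge0$. DCB($\e$) pulls each arm once in the first $K$ trials. In a trial $t>K$ with context $\y_{(i)}$, it pulls an arm $j$ that maximizes
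\[
U_{i,j}(t)=\hat\theta_{i,j}(t)+G_iC_j(t),\qquad\text{where}\quad C_j(t)=\sqrt{\frac{(2+\e)\ln t}{m_j(t)}}.
\]
Ties may be broken by any rule based on what the agent has seen.

For the analysis, fix any $G\ge\max_iG_i$ and put
\begin{equation}\label{eq:L}
L_j=4(2+\e)\max_{i:\,h^*(i)\ne j}\left(\frac{G_i}{\Delta_j^{(i)}}\right)^2,\qquad
L=\frac{4(2+\e)G^2}{\Delta_o^2},
\end{equation}
where an empty maximum is $0$. Then $L_j\le L$. Also $L\ge8$, because no gap exceeds $G$. Table \ref{tab:notation} lists the remaining notation.

\begin{table}[htbp]
\caption{Notation for the Analysis}
\label{tab:notation}
\centering
\begin{tabular}{lcl}
\toprule
$\sY_j$ &:& the contexts $\y_{(i)}$ with $h^*(i)=j$\\
$q_j$ &:& $\Pr\{\y_t\in\sY_j\}$\\
$\sO$ &:& the optimal arms, that is, those with $q_j>0$\\
$\overline{\sO}$ &:& the remaining arms, all of whose pulls are non-optimal\\
\bottomrule
\end{tabular}
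\end{table}

\section{Regret Analysis of DCB($\e$)} \label{sec:analysis}

By (\ref{eq:regret}), it suffices to count non-optimal pulls. We state a logarithmic bound that holds for every arm, and a constant bound for the optimal ones. Both hold for all $\e\ge0$ and $n\ge1$.

\begin{theorem}[Bound for all arms]\label{thm:log}
Under DCB($\e$), every arm $j$ satisfies
\[
\E\big[T_j^N(n)\big]\le L_j\ln n+2.
\]
\end{theorem}

\begin{theorem}[Bound for optimal arms]\label{thm:const}
Under DCB($\e$), every arm $j\in\sO$ satisfies
\[
\E\big[T_j^N(n)\big]\le 2+2L\left(1+\ln\frac{2KL}{q_j}\right).
\]
\end{theorem}

Call a pull of arm $j$ in trial $t$ \emph{exploratory} if $m_j(t)\le L_j\ln t$. Let $F_j(n)$ be the number of exploratory pulls of arm $j$ in the first $n$ trials. The usual UCB1 estimate says that these account for almost all errors.

\begin{lemma}[Reduction to exploratory pulls]\label{lem:expl}
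Under DCB($\e$), every arm $j$ satisfies $\E[T_j^N(n)]\le\E[F_j(n)]+1$.
\end{lemma}

The lemma is proved in appendix \ref{apx:ucb}. Theorem \ref{thm:log} follows at once: distinct exploratory pulls up to trial $n$ have distinct integer values of $m_j(t)$ in $[0,L_j\ln n]$, so $F_j(n)\le L_j\ln n+1$. We now use theorem \ref{thm:log} for the arms other than $j$ to get a much better bound on $\E[F_j(n)]$.

\begin{proof}[Proof of theorem \ref{thm:const}]
Fix an integer $s\ge0$, and set
\[
u=\big\lceil e^{s/L}\big\rceil,\qquad P_s=\Pr\{m_j(u)\le s\}.
\]
Suppose that the $(s+1)$-th pull of arm $j$ takes place in trial $t$ and is exploratory. Then $s=m_j(t)\le L\ln t$, so $t\ge u$ and $m_j(u)\le s$. Hence $\E[F_j(n)]\le\sum_{s\ge0}P_s$. To bound $P_s$, consider the count
\[
Z=\#\{1\le t\le u:\ \y_t\in\sY_j\text{ and }m_j(t)\le s\}.
\]

\emph{a) Lower bound.} The number $m_j(t)$ is independent of $\y_t$ and non-decreasing in $t$. Therefore
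\[
\E[Z]=q_j\sum_{t=1}^u\Pr\{m_j(t)\le s\}\ge q_juP_s\ge q_je^{s/L}P_s.
\]

\emph{b) Upper bound.} Arm $j$ is pulled in at most $s+1$ of the trials counted by $Z$. Each of the others is a non-optimal pull of another arm. We apply theorem \ref{thm:log} to these arms. Since $u\le2e^{s/L}$ and $L\ge8$, we have $L\ln u+2\le s+2L$, and so
\[
\E[Z]\le s+1+(K-1)(L\ln u+2)\le K(s+2L)\le2KL\,e^{s/(2L)}.
\]
The last step is $1+x\le e^x$.

\emph{c) Summation.} The two bounds give $P_s\le c\,e^{-s/(2L)}$, where $c=2KL/q_j>1$. Thus
\[
\E[F_j(n)]\le\sum_{s\ge0}P_s\le1+\int_0^\infty\min\big\{1,\,c\,e^{-x/(2L)}\big\}\,dx=1+2L(1+\ln c),
\]
and lemma \ref{lem:expl} completes the proof.
\end{proof}

\subsection{Upper Bound on Regret}

The main theorem now follows, with an explicit constant term.

\begin{theorem}[Regret bound for DCB($\e$)]\label{thm:regret}
For all $\e\ge0$ and $n\ge1$, the regret of DCB($\e$) satisfies
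\[
\mathfrak R(n)\le\frac{4(2+\e)G^2\Delta_{\max}}{\Delta_o^2}\,\big|\overline{\sO}\big|\ln n
+2\Delta_{\max}\left(K+L\sum_{j\in\sO}\Big(1+\ln\frac{2KL}{q_j}\Big)\right).
\]
\end{theorem}

\begin{proof}
In (\ref{eq:regret}), use theorem \ref{thm:log} and $L_j\le L$ for $j\in\overline{\sO}$, and theorem \ref{thm:const} for $j\in\sO$.
\end{proof}

\begin{remark}
Steps a) and b) only show that the deadline $u$ is missed with probability $O((\ln u)/u)$. This bound is not summable over all trials, so a proof that sums over trials needs something stronger. It is summable over the deadlines $u=\lceil e^{s/L}\rceil$, and that is enough because each missed deadline costs at most one pull.
\end{remark}

\begin{remark}
The condition $\e>0$ in \cite{sk} comes from a series $\sum_n n^{-1-2\e}$ that arises when the tail bounds are summed. No such series occurs here. The condition is therefore not a requirement of the policy, and the confidence radius of UCB1 suffices.
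\end{remark}

\subsection{Recovering the Original Bounds}

Suppose that all $G_i\le1$, and take $G=1$. Theorem \ref{thm:regret} is then \cite[Theorem 3]{sk}, with the same coefficient of $\ln n$. For $j\in\overline{\sO}$, theorem \ref{thm:log} bounds the expected total number of pulls by $4(2+\e)\ln n/\min_i(\Delta_j^{(i)})^2+2$. This is \cite[Theorem 1]{sk} with $2$ in place of $1+\pi^2/3$.

The bound in \cite[Theorem 2]{sk} is $n_o$ plus three non-negative terms. Here $n_o$ is the least positive integer $n$ with $\lfloor p_on/(2K)\rfloor>\lceil L\ln n\rceil$, and $p_o=\min_ip_i$. This definition gives
\[
n_o\ge\frac{2K}{p_o}(L\ln n_o+1)\ge4(L\ln n_o+1).
\]
In particular $\ln n_o\ge1$, and then $n_o\ge2KL/p_o\ge2KL/q_j$ for every $j\in\sO$. Consequently
\[
2+2L\left(1+\ln\frac{2KL}{q_j}\right)\le2+4L\ln n_o\le n_o,
\]
so theorem \ref{thm:const} implies \cite[Theorem 2]{sk} even with its last three terms deleted.

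For general $G$, the same comparisons hold once the squared gaps in the denominators of \cite{sk} are divided by $G^2$.

\section{Conclusion} \label{sec:conclusion}

We have proved the regret bound for DCB($\e$) from the standard UCB1 estimate and one counting argument. While an optimal arm waits for its next pull, every arrival of one of its contexts produces an error by another arm. The expected number of errors is logarithmic, so the arm rarely misses its exponentially growing deadlines. This gives the original theorem with a smaller constant and without the restriction $\e>0$. The counting step uses the policy only through lemma \ref{lem:expl}, so it applies to any other policy for which that lemma holds.

\appendices

\section{Averages of Bounded Random Variables} \label{apx:hoeffding}

\begin{lemma}[Hoeffding's inequality \cite{hoeffding}]\label{lem:hoeffding}
Let $\overline Y$ be the average of $s$ i.i.d.\ random variables with mean $\mu$ and values in an interval of length $w>0$. For $a\ge0$, each of the events $\overline Y\ge\mu+wa$ and $\overline Y\le\mu-wa$ has probability at most $e^{-2sa^2}$.
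\end{lemma}

The decision to pull an arm in trial $t$ is independent of the states in that trial and in later ones. The states seen at the successive pulls of a given arm therefore form an i.i.d.\ sequence, which we continue with independent copies if the pulls stop. Lemma \ref{lem:hoeffding} applies to the rewards computed from its first $s$ terms, for each fixed $s$ and each fixed context.

\section{Proof of Lemma \ref{lem:expl}: Reduction to Exploratory Pulls} \label{apx:ucb}

The first $K$ pulls are exploratory. Fix $t>K$ and a context $\y_{(i)}$ whose optimal arm $k=h^*(i)$ differs from $j$. Note that $G_i\ge\Delta_j^{(i)}>0$. Let $B_{i,t}$ be the event that
\[
\hat\theta_{i,j}(t)\ge\theta_{i,j}+G_iC_j(t)\qquad\text{or}\qquad
\hat\theta_{i,k}(t)\le\theta_{i,k}-G_iC_k(t).
\]
Each of the two sample sizes has fewer than $t$ possible values. A union bound over these values and lemma \ref{lem:hoeffding} give
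\[
\Pr\{B_{i,t}\}\le2t\cdot t^{-2(2+\e)}\le2t^{-3}.
\]
If $m_j(t)>L_j\ln t$, then $2G_iC_j(t)<\Delta_j^{(i)}$ by (\ref{eq:L}). If in addition $B_{i,t}$ does not occur, then
\[
U_{i,j}(t)<\theta_{i,j}+2G_iC_j(t)<\theta_{i,k}<U_{i,k}(t).
\]
So a non-exploratory pull of arm $j$ in trial $t$ with context $\y_{(i)}$ requires $B_{i,t}$. This event is determined by the earlier trials and is independent of $\y_t$. Hence the expected number of pulls of arm $j$ that are non-optimal but not exploratory is at most
\[
\sum_{t>K}\ \sum_{i:\,h^*(i)\ne j}p_i\Pr\{B_{i,t}\}\le\sum_{t\ge3}2t^{-3}<1.
\]
This proves the lemma. \hfill$\square$

\section{Necessity of a Scale Factor} \label{apx:scale}

The proof of Theorem 1 in \cite{sk} chooses its sample threshold as if $G_i\le1$. The following examples show that all three bounds of that paper fail if the range is unrestricted and no scale factor is included.

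\emph{a) The logarithmic bounds.} Take one context and two arms with constant rewards $\lambda>0$ and $0$, so that $G_1=\Delta_o=\Delta_{\max}=\lambda$. After initialization, arm 2 is pulled only if $C_2(t)>1$, so it is pulled $O(\ln n)$ times in $n$ trials. Let $t\le n$ be the last trial in which arm 1 is pulled. Both $t$ and $m_1(t)$ are $n-O(\ln n)$, so the choice of arm 1 gives $C_2(t)\le1+C_1(t)=1+o(1)$. Arm 2 is therefore pulled at least $(2+\e-o(1))\ln n$ times. Without the factor $G^2$, both \cite[Theorem 1]{sk} and \cite[Theorem 3]{sk} would limit this number to $4(2+\e)\lambda^{-2}\ln n+O(1)$. This is false for $\lambda>2$.

\emph{b) The constant bound.} Take two equally likely contexts, two arms and $\lambda\ge2$. With probability $1-1/\lambda$, arm $j$ is in a state that pays $1$ in context $\y_{(j)}$ and $0$ in the other. Otherwise it is in a rare state that pays $\lambda$ in both. Then $G_1=G_2=\lambda$ and $\Delta_o\ge1/2$, so for fixed $\e>0$ the constant printed in \cite[Theorem 2]{sk} is bounded in $\lambda$.

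Fix an even $n$ and let $\lambda\to\infty$. With probability tending to one, the rare state does not occur in the first $n$ trials. As long as it has not occurred, and $\lambda$ is large, an arm with fewer pulls than the other has the larger index in both contexts. The choice in each even-numbered trial is then fixed by the past, and is non-optimal with probability $1/2$. The expected number of non-optimal pulls of the two arms is thus at least $n/4-o(1)$. Since $n$ is arbitrary, no bound independent of $\lambda$ can hold.

\end{document}
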